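\documentclass[final,3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\begin{frontmatter}
\title{When does refining neurons restart gradient descent?\\ A depth threshold at the dimension of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Refinable activation functions make it possible to split neurons into finer ones without changing the output of a network. We determine when this helps gradient-based training, for $C^1$ subdivision-based activations and convex differentiable losses. Neurons are split and copied, and the outgoing weights of identical neurons are redistributed at random. We characterize the critical points that survive all these function-preserving operations.

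The outcome is governed by the depth of the network and the dimension $D$ of the data. Suppose that the activation is strictly increasing between its saturation levels. Then, for almost every network with more than $D$ hidden layers and more than $D$ unsaturated neurons per layer at each data point, survival implies Bayes optimality. In contrast, for spline activations and smooth $D$-dimensional data, every network with fewer than $D$ hidden layers survives for some target that it does not fit.

For any network on $[0,1]^n$ whose input gradient does not vanish on the data, survival implies Bayes optimality once $n-1$ identity layers are inserted, and this number is sharp. For least squares, in the limit of many copies and under a non-saturation condition, gradient descent after $k$ splittings then reaches the error $O(2^{-kp})$ on $C^p$ targets, where $p$ is the approximation order of the subdivision scheme. This order is sharp for splines.
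\end{abstract}
\end{frontmatter}

\section{Introduction}

When the training of a neural network (NN) stalls, one can enlarge the NN without changing the function that it computes, and then resume training. The best known transformation of this kind is Net2Net, by \cite{CGS16}, which replaces a neuron by several copies that share its outgoing weights. Copying has a well documented weakness: it sends critical points to critical points. This was observed by \cite{FA00} and developed by \cite{Sim21} and \cite{ZZLX21}. Whether the resulting points are minima or saddles was studied by \cite{FYMT19}, \cite{PS21} and \cite{DLS26}, and \cite{LWW19} turned the second-order test into a growth rule. These works decide whether a descent direction appears. A NN in which none appears may still be far from optimal.

\cite{LU24} proposed a different operation. If the activation function is \emph{refinable}, a neuron can be split into dilated and shifted neurons. If it \emph{sums the identity}, a layer can be inserted as well. That work leaves open whether these operations improve training, and whether the improvement depends on the approximation order of the underlying subdivision scheme. There is reason to doubt the first point. A new neuron with free incoming weights and zero outgoing weight can point in any direction, but the pieces of a split neuron all point in the direction of their parent. Splitting therefore seems to offer only functions of one variable.

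The present work answers both questions. The forward pass of a refined NN does contain only univariate functions of the old neurons, but backpropagation multiplies them, one from each layer. Once the symmetry between identical neurons is broken, the gradient of a NN with $L$ hidden layers tests the residual against functions of $L$ variables. Consequently, the benefit of refining is decided by comparing $L$ with the dimension of the data.

We consider multilayer perceptrons with input $h^0=x\in\R^n$, $L\geq1$ hidden layers and scalar output $N$:
\[
z^j=W^jh^{j-1}+b^j\quad(1\le j\le L+1),\qquad h^j=\sigma(z^j)\quad(1\le j\le L),\qquad N=z^{L+1}.
\]
The pre-activation of a hidden neuron $v$ is denoted by $z_v(x)$. The data are a random pair $(X,Y)$, where $X$ is bounded and has law $P$. The \emph{risk} is $\cE=\E\,\ell(N(X),Y)$, where $\ell(u,y)$ is convex and $C^1$ in $u$, and $\E|\ell(u,Y)|<\infty$ for every $u$. The NN is \emph{Bayes optimal} if no bounded measurable function has smaller risk.

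\begin{defi}\label{def_adm}
A function $\sigma\in C^1(\R)$ is \emph{admissible} if, for some integer $d\ge2$, it equals $-\frac12$ on $(-\infty,-\frac d2]$ and $\frac12$ on $[\frac d2,\infty)$, and there are $a_l,\mu\in\R$ and an integer $B$ such that
\begin{equation}\label{eq_adm}
\sigma(t)=\sum_{l=0}^{d}a_l\,\sigma\Big(2t+\frac d2-l\Big)\quad(t\in\R),\qquad
\sum_{l=0}^{B-1}\sigma(t+\mu-l)=t\quad(t\text{ near }0).
\end{equation}
It has \emph{approximation order} $p\geq2$ if $(1+\zeta)^{p}$ divides the symbol $(1+\zeta)\sum_la_l\zeta^l$ of its subdivision scheme. A neuron $v$ is \emph{unsaturated} at $x$ if $z_v(x)\in J:=(-\frac d2,\frac d2)$.
\end{defi}

Throughout, $\sigma$ is admissible. This covers the $C^1$ activations that \citet[Theorem 13]{LU24} obtains from convergent schemes generating first-degree polynomials. The main examples are the spline activations $\sigma_{B^d}$, $d\ge2$, whose derivative is the centred B-spline of degree $d-1$. They are strictly increasing on $J$ and have approximation order $d+1$.

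\emph{Splitting} a neuron $v$ replaces it by $d+1$ neurons with pre-activations $2z_v+\frac d2-l$, whose outgoing weights are those of $v$ multiplied by $a_l$. Put $s_v=z_v+\frac d2$. After all hidden neurons have been split $k$ times, each descendant $c$ of $v$ satisfies
\begin{equation}\label{eq_index}
s_c=2^ks_v-i,\qquad 0\le i\le i_k:=d(2^k-1),
\end{equation}
and every integer \emph{index} $i$ in this range occurs.

\begin{defi}\label{def_plateau}
Split all hidden neurons $k$ times. Then replace each hidden neuron by $M\geq1$ copies and divide its outgoing weights by $M$. Let $\theta_{k,M}$ be the resulting parameters. Two neurons are \emph{twins} if they descend from the same neuron and have the same index. Let $\Xi_{k,M}$ be the space of perturbations of $W^2,\dots,W^{L+1}$ in which every row has zero sum over every class of twins. The \emph{plateau} is the affine space $\cP_{k,M}=\theta_{k,M}+\Xi_{k,M}$.
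\end{defi}

By induction on the layer, all pre-activations and the output are constant along the plateau. Moving to a random point of it is thus a function-preserving way of breaking the symmetry, similar to the unequal outgoing weights of \cite{LEMON24}. Our results are the following.

\begin{enumerate}[label=(\roman*)]
\item \emph{Which critical points survive} (Theorem \ref{thm_char}). Let $M\ge2$ or $d\ge3$. Either all the plateaus consist of critical points, or, for large $k$, the gradient is non-zero almost everywhere on $\cP_{k,M}$ and no point of it is a local minimum. An explicit orthogonality condition separates the two cases.
\item \emph{The depth threshold} (Theorems \ref{thm_deep} and \ref{thm_shallow}). Let the data have dimension $D$ and let $\sigma$ be strictly increasing on $J$. For almost every NN with $L>D$ and more than $D$ unsaturated neurons per layer, the first case forces Bayes optimality. For spline activations and smooth data, this fails for every NN with $L<D$.
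\item \emph{Inserting layers} (Theorem \ref{thm_insert}). For every NN with $\nabla_xN\ne0$ on data in $[0,1]^n$, the first case forces Bayes optimality after $n-1$ identity layers are inserted. Fewer layers do not suffice in general.
\item \emph{The approximation order} (Theorems \ref{thm_gd} and \ref{thm_rate}). For least squares and $M\to\infty$, we compute the error reached by gradient descent. After the insertion in (iii), and under a non-saturation condition, it is $O(2^{-kp})$ for $C^p$ targets. The exponent is sharp for splines.
\end{enumerate}

The following example illustrates these statements. Let $X$ be uniform on $[0,1]^n$, let the loss be quadratic, and take
\begin{equation}\label{eq_example}
N(x)=\sigma(x_1/2),\qquad Y=N(X)+\prod_{i=1}^n\psi(X_i),\qquad \psi(t)=6t^2-6t+1.
\end{equation}
If at most $n-2$ identity layers are inserted at the input, the gradient vanishes on every plateau, however wide the NN becomes. With one more layer, finitely many splittings make it non-zero almost everywhere on the plateau.

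Some ingredients come from other contexts. The analysis of gradient descent follows the tangent kernel method of \cite{JGH18} and \cite{COB19}. Expansions of that kernel over paths appear in \cite{LS20}. The proof for $L>D$ adapts the embedding arguments of \cite{SYC91} and \cite{BGS20}, with layers in the place of time delays. The proof for $L<D$ uses Hilbert's counting argument against smooth superpositions; see \cite{VH67}. Nested spline spaces have also been used to train Kolmogorov--Arnold networks by \cite{SAHC26}, who refine the knots of trainable univariate functions.

Section \ref{sec_train} studies the gradient and gradient descent on a refined NN, and reduces both to a property that we call completeness. Section \ref{sec_complete} determines when this property holds, first after inserting layers and then for general NNs. Section \ref{sec_concl} collects conclusions and open questions.

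\section{Training a refined neural network}\label{sec_train}

\subsection{The gradient after increasing the number of neurons}

Define the \emph{residual} $R(x)=\E[\partial_u\ell(N(X),Y)\mid X=x]$. By convexity, $\sup_{|u|\le C}|\partial_u\ell(u,Y)|$ is integrable for every $C$. Hence $R\in L^1(P)$, the risk is $C^1$ in the parameters $\theta$, and
\[
\nabla_\theta\cE=\E[R(X)\nabla_\theta N(X)].
\]
Convexity also shows that the NN is Bayes optimal if and only if $R=0$ almost surely. The function $R$ is the same at all points of all plateaus.

\begin{defi}\label{def_path}
A \emph{path} $\pi=(v_1,\dots,v_L)$ is a choice of one neuron in each hidden layer of the original NN; the connecting weights may be zero. We write $Z_\pi=(z_{v_1},\dots,z_{v_L})$. A \emph{path function} is a product
\[
A(x)\prod_{j=m}^{L}g_j(z_{v_j}(x)),\qquad 1\le m\le L+1,
\]
where each $g_j\in C(\R)$ vanishes outside $J$. If $m=1$, the factor $A$ is affine. If $m\ge2$, then $A=g(z_{v_{m-1}})$, where $g\in C(\R)$ is constant on each component of $\R\setminus J$. The NN is \emph{complete} for $P$ if no non-zero element of $L^1(P)$ is orthogonal to all path functions.
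\end{defi}

Completeness does not involve the labels or the loss. The discrete counterpart of the path functions is the space $T_k$ spanned by the \emph{generators}
\begin{equation}\label{eq_gen}
A(x)\prod_{j=m}^L\sigma'(z_{c_j}(x)),\qquad 1\le m\le L+1.
\end{equation}
Here $c_j$ is a neuron of layer $j$ of the NN split $k$ times, and $A$ is either $1$ or a component of $h^{m-1}$ in that NN. The case $m=L+1$ shows that $N\in T_k$.

Let $F(s)=\sigma(s-\frac d2)+\frac12$ and $\rho=F'$. Then $\rho$ is continuous, is supported in $[0,d]$, has integral one, and satisfies $\sigma'(z_c)=\rho(s_c)$.

\begin{lem}\label{lem_approx}
We have $\sum_{i\in\Z}\rho(s-i)=1$. Every generator is a path function. Every path function is the limit as $k\to\infty$, uniformly on bounded sets, of combinations of generators of $T_k$ in which the indices of $c_m,\dots,c_L$ lie in $[d,i_k-d]$.
\end{lem}
\begin{proof}
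Letting $t\to\infty$ in \eqref{eq_adm} gives $\sum_la_l=1$. Differentiating \eqref{eq_adm} gives
\begin{equation}\label{eq_fourier}
\hat\rho(2\omega)=\Big(\sum_la_le^{-\mathrm{i}l\omega}\Big)\hat\rho(\omega).
\end{equation}
For an integer $\nu\ne0$, it follows that $\hat\rho(2\pi\nu)=\hat\rho(2^{j}2\pi\nu)\to0$ as $j\to\infty$. Thus the periodization of $\rho$ is the constant $1$. By \eqref{eq_index}, $s_v\le0$ implies $s_c\le0$, and $s_v\ge d$ implies $s_c\ge d$. This proves the second assertion.

For the last one, it suffices to approximate each factor, which we regard as a function $g$ of $s=z+\frac d2$ with modulus of continuity $\omega_g$. If $g$ vanishes outside $(0,d)$, then
\[
\Big|g(s)-\sum_{i=d}^{i_k-d}g(2^{-k}i)\rho(2^ks-i)\Big|\le C\omega_g(2^{-k}).
\]
Indeed, the bound holds for the sum over $\Z$ by the partition of unity, and the omitted coefficients are at most $\omega_g(2d\,2^{-k})$ in absolute value.

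Now let $g$ be constant on each side of $(0,d)$. The function $\phi=F-F(\cdot-1)$ has compact support and its integer shifts sum to one. With $\gamma_i=g(2^{-k}\min\{i,i_k\})$, the function
\[
\sum_{i\in\Z}\gamma_i\phi(2^ks-i)=g(0)+\sum_{i=1}^{i_k}(\gamma_i-\gamma_{i-1})F(2^ks-i)
\]
is therefore within $C\omega_g(2^{-k})$ of $g$. It is an affine combination of the outputs of the descendants.
\end{proof}

\begin{thm}\label{thm_char}
For any NN, exactly one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $R$ is orthogonal to all path functions. Then every point of every plateau $\cP_{k,M}$ is critical.
\item $R$ is not orthogonal to some path function. Then there is $k_0$ with the following property. If $k\ge k_0$, and $M\ge2$ or $d\ge3$, the gradient of the risk is non-zero at almost every point of $\cP_{k,M}$, and no point of $\cP_{k,M}$ is a local minimum.
\end{enumerate}
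In particular, (b) holds for every complete NN that is not Bayes optimal.
\end{thm}
\begin{proof}
Let $w_{e',e}$ be the weight from $e$ to $e'$ at a point of the plateau. For a neuron $c$ of layer $m$, backpropagation gives
\begin{equation}\label{eq_back}
\delta_c:=\frac{\partial N}{\partial z_c}=\sum_{e_m=c,\;e_{m+1},\dots,e_L}\ \prod_{j=m}^L\sigma'(z_{e_j})\,w_{e_{j+1},e_j},
\end{equation}
where $e_j$ runs over layer $j$ and $e_{L+1}$ is the output neuron. The derivative of $N$ with respect to the bias or an incoming weight of $c$ is $A\delta_c$, with $A$ as in \eqref{eq_gen}. So all partial derivatives of $N$ belong to $T_k$, and (a) follows from Lemma \ref{lem_approx}.

In case (b), Lemma \ref{lem_approx} provides, for every large $k$, a generator with
\begin{equation}\label{eq_nonzero}
\E\Big[R\,A\prod_{j=m}^L\sigma'(z_{c_j})\Big]\ne0
\end{equation}
whose neurons $c_m,\dots,c_L$ have indices in $[d,i_k-d]$. Each $c_j$ has a twin $c_j'\ne c_j$. This is clear if $M\ge2$. If $d\ge3$, there are at least two digits $l\in\{0,\dots,d\}$ with the parity of the index $i$. For each of them $0\le(i-l)/2\le i_{k-1}$, so the last splitting produces the index $i$ at least twice.

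Let $c_{L+1}$ be the output neuron. For $j=m,\dots,L$, add $t_j$ to $w_{c_{j+1},c_j}$ and subtract $t_j$ from $w_{c_{j+1},c'_j}$. This perturbation of $\theta_{k,M}$ lies in $\Xi_{k,M}$. The pre-activations do not change, so \eqref{eq_back} is a polynomial in $t_m,\dots,t_L$. For $c=c_m$, the only term containing $t_m\cdots t_L$ is the one with $e_j=c_j$ for all $j$. Hence the coefficient of this monomial in the partial derivative $\E[RA\delta_{c_m}]$ is \eqref{eq_nonzero}. This partial derivative is thus a non-zero polynomial on $\cP_{k,M}$, and it vanishes only on a null set.

Finally, the risk is constant on the plateau. If one of its points were a local minimum, all nearby points of the plateau would be local minima too. They would then be critical, which is a contradiction.
\end{proof}

\begin{rmk}
For $d\ge3$ and $M=1$, part (b) applies to the NN produced by the splitting formulas of \citet[Theorem 3]{LU24}, without copies or noise. On the other hand, copying cannot replace splitting. The space $T_0$ is finite-dimensional and independent of $M$. If $P$ has infinite support, there is a bounded $r\ne0$ orthogonal to $T_0$. For $Y=N(X)+r(X)$ and the quadratic loss, every plateau $\cP_{0,M}$ then consists of critical points, whatever the depth.
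\end{rmk}

\subsection{Gradient descent on the refined network}

We now compute how far gradient descent gets. Let $\ell(u,y)=\frac12(u-y)^2$ and $f(x)=\E[Y\mid X=x]$. The excess over the Bayes risk is $\frac12\|N-f\|^2$, where norms and distances of functions are those of $L^2(P)$.

Fix $k$ and any $\kappa>0$. Start at $\theta_{k,M}+\kappa\xi$, where $\xi$ is a standard Gaussian vector of $\Xi_{k,M}$, and apply gradient descent to all the parameters. The learning rate is $\eta M^{-(L+1-j)}$ for $b^j$, $\eta M^{-L}$ for $W^1$, and $\eta M^{-(L+2-j)}$ for $W^j$ with $j\ge2$. These scalings make all layers contribute at the same order. Let $N_t$ be the output after $t$ steps, so that $N_0=N$.

\begin{thm}\label{thm_gd}
There is $\eta_0>0$, independent of $M$, such that the following holds for $0<\eta<\eta_0$. For each $t$, the error $\|N_t-f\|$ converges in probability, as $M\to\infty$, to a number $\varepsilon_t$, and
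\[
\lim_{t\to\infty}\varepsilon_t=\dist(f,T_k).
\]
If the NN is complete, then $\dist(f,T_k)\to0$ as $k\to\infty$.
\end{thm}
\begin{proof}
Let $W^j,b^j$ denote the initial parameters. Put $\hat h^0=(x,1)$ and $\hat h^j=(M^{-1/2}h^j,1)$ for $j\geq1$. These vectors are bounded uniformly in $M$. The iteration is ordinary gradient descent with step $\eta$, started at $\Theta=0$, for the parametrization
\[
z^j=W^jh^{j-1}+b^j+M^{-(L+1-j)/2}\,\Theta^j\hat h^{j-1}.
\]
Let $W^j(\Theta)$ be the effective weights. We have $\nabla_{\Theta^j}N=u^j\otimes\hat h^{j-1}$, where
\begin{equation}\label{eq_u}
u^{L+1}=1,\qquad u^j=\operatorname{diag}(\sigma'(z^j))\,M^{-1/2}W^{j+1}(\Theta)^Tu^{j+1}.
\end{equation}
For $j\ge2$ we can write $W^j=\overline W^j+\kappa G^j\Pi^j$. Here $\overline W^j$ is deterministic with operator norm $O(1)$, the $G^j$ are independent standard Gaussian matrices, and $\Pi^j$ is an orthogonal projection whose corank, the number of classes of twins, does not depend on $M$. By the usual bound for Gaussian matrices, the event that $\|W^j\|_{\rm op}\le C\sqrt M$ for all $j\geq2$ has probability tending to one. On this event, $\nabla_\Theta N(x;0)$ is uniformly bounded.

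\emph{The initial kernel.} At $\Theta=0$ the pre-activations are deterministic, so $u^{j+1}$ is independent of $G^{j+1}$. Given $u^{j+1}$, the vector $(I-\Pi^{j+1})(G^{j+1})^Tu^{j+1}$ is Gaussian in a space of fixed dimension. Therefore, replacing $W^{j+1}$ by $\kappa G^{j+1}$ in \eqref{eq_u} changes $u^j$ by $O(M^{-1/2})$ in probability. Moreover, the coordinates of $(G^{j+1})^Tu^{j+1}$ at two points $x,x'$ are conditionally independent Gaussian pairs with covariance $u^{j+1}(x)\cdot u^{j+1}(x')$. Chebyshev's inequality and downward induction give, in probability,
\[
u^m(x)\cdot u^m(x')\longrightarrow\prod_{j=m}^L\kappa^2S_j(x,x'),\qquad S_j(x,x')=\sum_c\sigma'(z_c(x))\,\sigma'(z_c(x')),
\]
where $c$ runs over layer $j$ before copying. Thus $K_M(x,x')=\nabla_\Theta N(x;0)\cdot\nabla_\Theta N(x';0)$ converges in probability to
\begin{equation}\label{eq_kernel}
K(x,x')=\sum_{m=1}^{L+1}\big(1+h^{m-1}(x)\cdot h^{m-1}(x')\big)\prod_{j=m}^L\kappa^2S_j(x,x'),
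\end{equation}
where $h^{m-1}$ is also taken before copying. By bounded convergence on the event above, $K_M\to K$ in $L^2(P\otimes P)$, in probability.

\emph{Stability.} Work on the same event and let $|\Theta|\le\varrho$. Write $\Delta$ for the change with respect to $\Theta=0$. Since $\sigma$ is Lipschitz, induction on $j$ gives, in the Euclidean norm and uniformly on the support of $P$,
\[
|\Delta z^j|\le C_\varrho M^{-(L+1-j)/2}\le C_\varrho M^{-1/2},\qquad 1\le j\le L.
\]
As $\sigma'$ is uniformly continuous, the changes of the diagonal matrices in \eqref{eq_u} tend to zero in operator norm. So do $M^{-1/2}\Delta W^{j+1}$ and $\Delta\hat h^j$. Hence $\nabla_\Theta N(x;\Theta)-\nabla_\Theta N(x;0)\to0$ uniformly on the ball.

In particular, for large $M$ we have $|\nabla_\Theta N|\le C_1$ on the ball, with $C_1$ independent of $\varrho$. While the iterates stay in the ball, they satisfy $|\Theta_{i+1}|\le|\Theta_i|+\eta C_1(\|N-f\|+C_1|\Theta_i|)$. Given $t$, we can thus choose $\varrho$ so that the first $t$ iterates remain in it. Identifying kernels with their integral operators, we obtain
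\[
N_{i+1}-f=(I-\eta K_M)(N_i-f)+o(1),\qquad i<t,
\]
and so $\varepsilon_t=\|(I-\eta K)^t(N-f)\|$.

\emph{The limit.} By \eqref{eq_kernel}, $K$ is a sum of the kernels $g(x)g(x')$ over all generators $g$, with positive coefficients. It is therefore positive semidefinite with range $T_k$. For $\eta<\eta_0:=1/\|K\|_{\rm op}$, the operator $(I-\eta K)^t$ converges to the orthogonal projection onto $T_k^\perp$. Since $N\in T_k$, we get $\varepsilon_t\to\dist(f,T_k)$. If the NN is complete, the path functions span a dense subspace of $L^2(P)$, and Lemma \ref{lem_approx} gives the last assertion.
\end{proof}

\section{Complete neural networks}\label{sec_complete}

It remains to decide which NNs are complete. All our positive results use the following criterion.

\begin{lem}\label{lem_inj}
Let $\Omega$ be a Borel set with $P(\Omega)=1$, and put $\Omega_\pi=\{x\in\Omega:Z_\pi(x)\in J^L\}$. Suppose that almost every $x$ belongs to some $\Omega_\pi$ on which $Z_\pi$ is injective. Then the NN is complete.
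\end{lem}
\begin{proof}
Let $r\in L^1(P)$ be orthogonal to all path functions, and let $Z_\pi$ be injective on $\Omega_\pi$. The products $g_1\otimes\dots\otimes g_L$ span a dense subspace of $C_0(J^L)$. Hence the image under $Z_\pi$ of the measure $r\,P$ restricted to $\Omega_\pi$ is zero. A compact set $E\subset\Omega_\pi$ equals $\Omega_\pi\cap Z_\pi^{-1}(Z_\pi(E))$, so $\int_Er\,dP=0$. By inner regularity, $r=0$ almost everywhere on $\Omega_\pi$.
\end{proof}

\subsection{Networks with inserted layers}

In this subsection $X\in[0,1]^n$, and layers are always inserted at the input, as in \citet[Theorem 5]{LU24}. An inserted layer has the $Bn$ pre-activations $\beta x_i+\mu-l$. The next layer recovers $x_i$ from them through the second identity in \eqref{eq_adm}. For small $\beta>0$, all the existing pre-activations are unchanged on the cube, so the operation can be repeated.

Differentiating that identity at $0$ shows that $\mu-l\in J$ for some $l$. We take $\beta$ so small that the corresponding neurons are unsaturated on the whole cube. Thus each inserted layer contains, for each $i$, an unsaturated neuron whose pre-activation is a non-constant affine function of $x_i$.

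\begin{thm}\label{thm_insert}
Suppose that, for $P$-almost every $x$, the NN has a path that is unsaturated at $x$ and whose first neuron has a non-zero weight vector. This holds, in particular, if $\nabla_xN(X)\ne0$ almost surely. Then the NN is complete after the insertion of $n-1$ layers. For every $n\ge2$ and every admissible $\sigma$, the number $n-1$ cannot be reduced.
\end{thm}
\begin{proof}
If $\nabla_xN(x)\ne0$, one term of its expansion over paths is non-zero, and this gives the required path.

Take such a path, and let the $i_0$-th weight of its first neuron be non-zero. Extend the path through the $n-1$ inserted layers, using one unsaturated neuron for each coordinate $i\ne i_0$. On the cube, the first $n$ components of the extended $Z_\pi$ form an invertible affine map. Lemma \ref{lem_inj} applies.

For the last assertion, consider \eqref{eq_example}, which satisfies the hypothesis, and insert at most $n-2$ layers. Each pre-activation depends on one coordinate, and there are at most $n-1$ hidden layers. So every path function is affine in some coordinate $x_i$ when the others are fixed. Since $\psi$ is orthogonal to the affine functions on $[0,1]$, the residual $-\prod_i\psi(x_i)$ is orthogonal to all path functions. The same argument applies to any single neuron $\sigma(wx_1+b)$, and $w,b$ can be chosen so that $\nabla_xN\neq0$ on the cube.
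\end{proof}

The approximation order plays no role in Theorem \ref{thm_insert}. It does determine the error $\dist(f,T_k)$ reached in Theorem \ref{thm_gd}.

\begin{thm}\label{thm_rate}
Let $\sigma$ have approximation order $p$. Suppose that the NN has a path that is unsaturated on all of $[0,1]^n$ and whose first neuron has a non-zero weight vector. Insert $n-1$ layers.
\begin{enumerate}[label=(\alph*)]
\item For every integer $1\le\alpha\le p$, every $f\in C^\alpha(\R^n)$ and every $P$ on the cube,
\[
\dist(f,T_k)\le C\,2^{-k\alpha}\|f\|_{C^\alpha},
\]
where $C$ is independent of $k$, $f$ and $P$.
\item Let $\sigma=\sigma_{B^d}$, so that $p=d+1$, let $N(x)=\sigma(x_1/2)$, and let $P$ be uniform. There are a polynomial $f$ and $c>0$ such that $\dist(f,T_k)\ge c\,2^{-kp}$ for all $k\geq1$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) We may assume that $k$ is large. By \eqref{eq_fourier}, $\hat\rho$ vanishes to order $p-1$ at the non-zero multiples of $2\pi$. Also $\hat\rho(0)=1$. These are the conditions of \cite{SF73}, and they provide a finitely supported sequence $\lambda$ such that $\sum_i(\lambda*g)(i)\rho(\cdot-i)=g$ for all polynomials $g$ of degree at most $p-2$. Let $Q_k$ be the $n$-fold tensor product of this operator, scaled to the grid $2^{-k}\Z^n$.

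Extend the path as in the previous proof, and use its first $n$ values $y_j=s_{v_j}(x)$ as affine coordinates. The cube becomes a compact subset of $(0,d)^n$. Following an idea of \cite{Han03}, define
\[
f_k(y)=Q_k\Big[u\mapsto f(u)+\frac{\nabla f(u)\cdot(y-u)}{p-1}\Big](y).
\]
Fix $y$. For $f(u)=(u-y)^\gamma$, the function in brackets is $\big(1-\frac{|\gamma|}{p-1}\big)(u-y)^\gamma$. It vanishes if $|\gamma|=p-1$, and it is reproduced by $Q_k$ if $|\gamma|\le p-2$. Thus $f_k(y)=f(y)$ for all polynomials of degree less than $p$. Only points $u$ with $|u-y|\le C2^{-k}$ are used. Subtracting from $f$ its Taylor polynomial of degree $\alpha-1$ at $y$, we get $|f_k(y)-f(y)|\le C2^{-k\alpha}\|f\|_{C^\alpha}$.

The function $f_k$ is a sum of terms $A(x)\prod_{j=1}^n\rho(2^ky_j-\nu_j)$ with $A$ affine and $\nu\in\Z^n$. For each remaining neuron $v$ of the path, multiply by $1=\sum_i\rho(2^ks_v-i)$. Since the path is unsaturated on the cube and $k$ is large, only indices in $[0,i_k]$ contribute there. So $f_k$ coincides on the cube with an element of $T_k$.

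(b) Take $f=x_1^{d+1}\prod_{i\ge2}\psi(x_i)$, and let
\[
(\Lambda g)(x_1)=\int_{[0,1]^{n-1}} g(x)\prod_{i\ge2}\psi(x_i)\,dx_2\cdots dx_n .
\]
This operator is bounded from $L^2([0,1]^n)$ to $L^2([0,1])$. A generator involves at most one neuron per layer, and the last hidden layer depends only on $x_1$. The generator is annihilated by $\Lambda$ unless its neurons in the $n-1$ inserted layers use all of $x_2,\dots,x_n$. In that case none of them depends on $x_1$, and the generator is piecewise polynomial of degree at most $d$ in $x_1$, with knots in $2^{1-k}\Z$. By scaling on each knot interval, the distance from $x_1^{d+1}$ to such functions is at least $c\,2^{-k(d+1)}$. Since $\Lambda f$ is a non-zero multiple of $x_1^{d+1}$, the claim follows.
\end{proof}

\begin{rmk}\label{rmk_minima}
The sharpness in Theorem \ref{thm_insert} concerns critical points. For local minima, the depth must also grow with $n$, at least logarithmically. Let $\sigma=\sigma_{B^d}$, and insert $L-1$ layers in $N=\sigma(x_1/2)$. Let $X$ be uniform on $\{t_0,t_1\}^n$, with $t_0\neq t_1$ chosen so that no $s_v(X)$ is a dyadic rational. Then no descendant is evaluated at a knot.

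Near any point of any plateau, the output of a neuron on the data is a polynomial of degree at most $d$ in its perturbed pre-activation, with coefficients that depend on one coordinate. By induction, the output $\tilde N$ of the perturbed NN is a sum of functions of at most $1+d+\dots+d^L$ coordinates. If $n$ exceeds this number, $\tilde N-N$ is orthogonal to the parity function $r\in\{\pm1\}$. For $Y=N(X)+r(X)$, the quadratic risk is then $\frac12+\frac12\|\tilde N-N\|^2$. All the plateaus consist of non-optimal local minima.
\end{rmk}

\subsection{General networks and the dimension of the data}

We now consider NNs without inserted layers. The ambient dimension $n$ is replaced by the dimension of the data.

\begin{lem}\label{lem_embed}
Let $P$ be supported on a compact set $E$ of Hausdorff dimension $D$, and let $q=\lfloor D\rfloor+1$. Fix an architecture and a set $S$ of $q$ hidden neurons, and let $j$ be the deepest layer that meets $S$. For Lebesgue-almost every parameter vector, $P$-almost every $x$ has the following property:
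\[
y\in E\ \text{ and }\ z_v(y)=z_v(x)\ \text{ for all }v\in S\quad\Longrightarrow\quad h^{j-1}(y)=h^{j-1}(x).
\]
\end{lem}
\begin{proof}
The set of pairs $(\theta,x)$, $x\in E$, for which the property fails is a countable union of compact sets. By Fubini's theorem, it suffices to fix $x$, draw $\theta$ uniformly from a cube $[-\varrho,\varrho]^{\dim\theta}$, and show that failure has probability zero. On this cube, all the maps $z^i$ and $h^i$ have a common Lipschitz constant $C$ with respect to the input, in the maximum norm.

If the property fails for $y$, then $h^i(y)\ne h^i(x)$ for all $0\le i<j$. By a countable union, we may restrict attention to those $y$ for which all these differences have norm at least $2\tau$, with $\tau>0$ fixed. Cover $E$ by balls with centres $y_\nu$ and radii $\epsilon_\nu\le\tau/C$. Failure then implies that, for some $\nu$ and every $v\in S$,
\begin{equation}\label{eq_event}
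|h^{i-1}(y_\nu)-h^{i-1}(x)|_\infty\ge\tau,\qquad \big|w_v\cdot(h^{i-1}(y_\nu)-h^{i-1}(x))\big|\le C\epsilon_\nu,
\end{equation}
where $i$ is the layer of $v$ and $w_v$ is its weight vector.

Reveal the parameters neuron by neuron, in order of depth. The vector $w_v$ is independent of everything revealed before it, so \eqref{eq_event} has conditional probability at most $C\epsilon_\nu/(\varrho\tau)$. The probability of failure is therefore at most $(C/(\varrho\tau))^q\sum_\nu\epsilon_\nu^q$. Since $q>D$, the sum can be made arbitrarily small.
\end{proof}

\begin{thm}\label{thm_deep}
Let $\sigma$ be strictly increasing on $J$, and let $P$ be supported on a compact set of Hausdorff dimension $D$. Fix an architecture with $L>D$ hidden layers. Outside a Lebesgue-null set of parameters, the following holds: if, at $P$-almost every $x$, each hidden layer has more than $D$ unsaturated neurons, then the NN is complete.
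\end{thm}
\begin{proof}
Take parameters for which Lemma \ref{lem_embed} holds for all the finitely many sets $S$. Let $\Omega\subset E$ be a Borel set of full measure on which its conclusions and the non-saturation hypothesis hold. Fix $x\in\Omega$ and $y\in E$.

Suppose that $h^j(y)=h^j(x)$ for some $j\ge1$. Each value of $\sigma$ on $J$ is attained only once on $\R$. Hence $z_v(y)=z_v(x)$ for all neurons of layer $j$ that are unsaturated at $x$, and there are at least $q$ of them. The lemma gives $h^{j-1}(y)=h^{j-1}(x)$. Iterating, we find $y=x$.

Now suppose that $Z_\pi(y)=Z_\pi(x)$ for some path $\pi$. As $L\ge q$, the lemma applies to the first $q$ neurons of $\pi$. It gives $h^{q-1}(y)=h^{q-1}(x)$, and so $y=x$. Thus every $Z_\pi$ is injective on $\Omega$. Every $x\in\Omega$ has an unsaturated path, and Lemma \ref{lem_inj} concludes the proof.
\end{proof}

If all widths exceed $D$, the non-saturation hypothesis holds on a non-empty open set of parameters, for instance near zero. The exceptional set does not depend on the labels or the loss, but a particular trained NN could belong to it. Inserting layers removes this exception.

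\begin{cor}
Let $P$ be supported on a compact set of Hausdorff dimension $D<n$. For almost every matrix $U\in\R^{n\times n}$, the following holds. Every NN that has an unsaturated path at $P$-almost every $x$ becomes complete after $\lfloor D\rfloor+1$ layers are inserted at the input in the coordinates $Ux$, with $\beta$ small.
\end{cor}
\begin{proof}
Almost every $U$ is invertible, so $W^1x=(W^1U^{-1})Ux$ and the insertion preserves the output on the data. Apply Lemma \ref{lem_embed} to a single layer with weight matrix $U$. It shows that the first $q=\lfloor D\rfloor+1$ coordinates of $Ux$ are jointly injective on a set of full measure. Extend each path by one neuron for each of these coordinates, and use Lemma \ref{lem_inj}.
\end{proof}

We turn to NNs whose depth is below the dimension. Here no choice of widths or weights helps. The next lemma is a dual form of Hilbert's counting argument.

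\begin{lem}\label{lem_hilbert}
Let $(z_v)$ and $(A_i)$ be finite families of $C^\infty$ functions on an open ball $V\subset\R^D$. There is a non-zero $r_0\in C_c^\infty(V)$ such that
\[
\int_V r_0\,A_i\,G(z_{v_1},\dots,z_{v_{D-1}})=0
\]
for all $i$, all $v_1,\dots,v_{D-1}$ and all $G\in C(\R^{D-1})$.
\end{lem}
\begin{proof}
Consider a differential operator $\cD=\sum_{|\gamma|\le m}c_\gamma\partial^\gamma$ with $\binom{m+D}{D}$ unknown coefficient functions. For smooth $G$, the chain rule writes $\cD[A_iG(z_{v_1},\dots,z_{v_{D-1}})]$ as a combination of the $\binom{m+D-1}{D-1}$ derivatives of $G$ of order at most $m$. Each coefficient of this combination is a linear form in $(c_\gamma)$ that depends smoothly on the point and does not depend on $G$.

We require all these forms to vanish. There are $O(m^{D-1})$ equations, which is fewer than the number of unknowns when $m$ is large. Near a point where the system has maximal rank, its rank is constant. So it has a smooth solution without zeros on a smaller ball $V'$. The resulting operator $\cD$ is non-zero, and hence $r_0=\cD^*\varphi\ne0$ for some $\varphi\in C_c^\infty(V')$. Integration by parts gives the assertion for smooth $G$, and uniform approximation extends it to continuous $G$.
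\end{proof}

We say that the data are \emph{smooth of dimension $D$} if $X=\chi(X_0)$, where $X_0$ has a positive $C^\infty$ density on $[0,1]^D$ and $\chi:[0,1]^D\to\R^n$ is a $C^\infty$ embedding.

\begin{thm}\label{thm_shallow}
Let $\sigma=\sigma_{B^d}$, $d\ge2$, and let the data be smooth of dimension $D$. Then no NN with $L<D$ hidden layers is complete. More precisely, for each such NN there is $r\in C^\infty(\R^n)$ with $\|r\|=1$ such that, for $Y=N(X)+r(X)$ and the quadratic loss, every point of every plateau $\cP_{k,M}$ is critical. If $d\ge3$ and $2L\le D$, the Hessian of the risk is also positive semidefinite at all these points.
\end{thm}
\begin{proof}
There is an open ball $V\subset(0,1)^D$ on which all the functions $z_v\circ\chi$ of the original NN are $C^\infty$. To find it, proceed through the neurons in order of depth. If $z_v\circ\chi$ is smooth on a ball, then either it is constant there, or it avoids the finitely many knots of $\sigma$ on a smaller ball. In both cases $\sigma(z_v\circ\chi)$ is smooth on a ball.

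Apply Lemma \ref{lem_hilbert} to these functions, taking as $A_i$ the monomials of degree at most two in the components of $\chi$. Divide $r_0$ by the density of $X_0$, transport it by $\chi$, extend it smoothly to $\R^n$ and normalize. The resulting $r$ is orthogonal in $L^2(P)$ to every product of a polynomial of degree at most two and a continuous function of fewer than $D$ original pre-activations. Since $L<D$, this includes all path functions. As $R=-r$, Theorem \ref{thm_char}(a) applies.

If $d\ge3$, then $\sigma\in C^2$, and the Hessian on a plateau is
\[
\E[\nabla_\theta N\,\nabla_\theta N^T]-\E[r\,\nabla^2_\theta N].
\]
Differentiate a term of $A\delta_c$, expanded as in \eqref{eq_back}, with respect to a second parameter. The derivative falls either on a weight or on a function of one pre-activation $z_e$, in some layer $j\le L$. In the latter case it produces a derivative of $z_e$, which is a sum of products involving at most one neuron from each layer before $j$. Thus every entry of $\nabla^2_\theta N$ is a sum of polynomials of degree at most two multiplied by continuous functions of at most $2L-1$ original pre-activations. If $2L\le D$, the second expectation vanishes, and the first is positive semidefinite.
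\end{proof}

\section{Conclusions}\label{sec_concl}

For $C^1$ subdivision-based activations, splitting gives a guarantee that copying alone cannot give. A complete NN that is not Bayes optimal ceases to be a local minimum after finitely many splittings and, if $d=2$, one duplication. An arbitrarily small function-preserving perturbation then produces a non-zero gradient. For spline activations and smooth $D$-dimensional data, completeness holds for almost every NN with $L>D$ and enough unsaturated neurons, and for no NN with $L<D$. This threshold does not depend on the approximation order. The order appears in the accuracy instead: under the hypotheses of Theorems \ref{thm_gd} and \ref{thm_rate}, each splitting divides the error bound for a smooth target by $2^p$.

Several points remain open. Theorem \ref{thm_insert} gives complete NNs with $L=D$, but we do not classify this borderline case. Theorem \ref{thm_shallow} is proved only for splines, and it concerns critical points. For local minima, Remark \ref{rmk_minima} leaves a gap between logarithmic and linear depth. Finally, Theorem \ref{thm_gd} describes the kernel regime, in which $M$ tends to infinity before the number of steps does. We have not estimated how many copies or steps are needed, and such estimates would be required to judge the cost of refinement in practice.

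\end{document}
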